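\documentclass[reprint,amsmath,amssymb,aps,prl,floatfix]{revtex4-2}
\usepackage{bm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{An elementary proof of the parity-graded representation\\
of fermionic wavefunctions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Every continuous wavefunction of $N$ fermions on a compact domain is a continuous function of $D\sim N$ fixed symmetric and antisymmetric features. We give a short, self-contained proof of this parity-graded representation, which is due to Fu. The lift from fermions to bosons is given by one fraction, and the function on feature space by one integral. The linear bound on $D$, previously drawn from real algebraic geometry, follows by counting algebraically independent numbers. The same count supplies both kinds of features in every spatial dimension, in real space as well as on the reciprocal lattice.
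\end{abstract}

\maketitle

When two identical fermions trade places, their wavefunction changes sign. For $N\ge2$ particles at $\bm R=(\bm r_1,\ldots,\bm r_N)\in(\mathbb R^d)^N$, this reads
\begin{equation}
\psi(\sigma\bm R)=(-1)^\sigma\psi(\bm R),\qquad \sigma\in S_N,
\label{anti}
\end{equation}
where $\sigma\bm R$ is the permuted configuration. In particular, $\psi$ vanishes at every \emph{collision}, meaning a configuration with $\bm r_i=\bm r_j$ for some $i\ne j$. A variational ansatz should enforce Eq.~\eqref{anti} without excluding any state and without summing over $N!$ permutations.

Neural wavefunctions usually obtain the sign from determinants~\cite{FermiNet}. One generalized determinant can represent any $\psi$, but the construction is discontinuous for $d>1$~\cite{Hutter}. Chen and Lu~\cite{ChenLu} found an exact continuous representation with polynomially many antisymmetric features. Fu~\cite{Fu} reduced their number by combining two kinds of features on a permutation-invariant domain $\Omega\subset(\mathbb R^d)^N$, defined as follows.

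\textbf{Property 1.} A \emph{signature encoder} $\bm\eta:\Omega\to\mathbb R^c$ is continuous and antisymmetric, and it vanishes only at collisions.

\textbf{Property 2.} A \emph{set embedding} $\bm\xi:\Omega\to\mathbb R^m$ is continuous, and $\bm\xi(\bm R)=\bm\xi(\bm R')$ exactly when $\bm R'$ is a permutation of $\bm R$.

\textbf{Theorem.} Let $\Omega$ be compact and let $\psi:\Omega\to\mathbb C$ be continuous and antisymmetric.

(i) For every signature encoder there is a continuous function $\Psi(\bm R,\bm y)$ on $\Omega\times\mathbb R^c$, symmetric in $\bm R$ and odd in $\bm y$, such that $\psi(\bm R)=\Psi(\bm R,\bm\eta(\bm R))$.

(ii) For every signature encoder and every set embedding there is a continuous $f:\mathbb R^{D}\to\mathbb C$, with $D=m+c$, such that
\begin{equation}
\psi(\bm R)=\frac{f(\bm\xi(\bm R),\bm\eta(\bm R))-f(\bm\xi(\bm R),-\bm\eta(\bm R))}{2}.
\label{rep}
\end{equation}
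Conversely, the right side is antisymmetric for every $f$.

(iii) There are polynomial signature encoders with $c=1$ for $d=1$, $c=2$ for $d=2$, and $c=dN+1$ for any $d$. The $m=\binom{N+d}{d}-1$ power sums of degrees $1,\ldots,N$ form a set embedding, and a random choice yields a polynomial one with $m=2dN+1$. None of these maps depends on $\psi$.

(iv) The representations in (i) and (ii) also exist for the Fourier coefficients of a continuous periodic fermionic wavefunction. Here one can take $c=1$ in any dimension, with either the power sums or a set embedding with $m=2$.

This contains both main results of Ref.~\cite{Fu} and the scalings $D\sim N^d$ and $D\sim N$ stated there. That paper reaches $d\ge3$ through Fourier coefficients. The real-space encoder with $c=dN+1$ is due to Ye \emph{et al.}~\cite{Ye} and was adopted in Fu's sequel~\cite{FermiSets}.

The original proof defines $\Psi$ on the two sheets $\bm y=\pm\bm\eta(\bm R)$, extends it by Tietze's theorem, and then invokes a representation theorem for symmetric functions. The shortest route we know in the literature skips the lift. The features determine $\psi$, compactness makes the dependence continuous on their image, and Tietze's theorem extends it to the whole feature space; see Refs.~\cite{ChenLu,DymGortler} and the closely related ansatz of Dym, Lu and Mizrachi~\cite{DLM}. On either route, the hard part is the bound $D\sim N$. The value $m=2dN+1$ comes from a theorem of Dym and Gortler~\cite{DymGortler}, which rests on the dimension theory of semialgebraic sets. The value $c=dN+1$ comes from a separate argument based on Sard's theorem~\cite{Ye}.

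In this work, we prove the whole theorem without any of these results. We write down $\Psi$ and $f$ explicitly, and we obtain both feature counts from one lemma whose proof takes four sentences. The tools are transcendence degree, unique factorization, Newton's identities and bounded convergence.

\section{Fermion-Boson Lift}

Given a signature encoder $\bm\eta$, define
\begin{equation}
\Psi(\bm R,\bm y)=\psi(\bm R)\,
\frac{2\,\bm y\cdot\bm\eta(\bm R)}{|\bm y|^2+|\bm\eta(\bm R)|^2}.
\label{lift}
\end{equation}
Here and below, $0/0$ is read as $0$.

This function is odd in $\bm y$. It is symmetric in $\bm R$, because $\psi$ and $\bm\eta$ change sign together. At $\bm y=\bm\eta(\bm R)$ it equals $\psi(\bm R)$, since either the fraction is $1$ or $\bm R$ is a collision and both sides vanish. Continuity needs checking only where the denominator vanishes. There $\bm R$ is a collision, so $\psi(\bm R)=0$, and continuity follows from the bound $|\Psi|\le|\psi|$, which holds everywhere. This proves (i), and compactness was not used.

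\textbf{Remark.} Fu points out that the quotient $\psi/\eta$ can be discontinuous at collisions~\cite{Fu}. Equation~\eqref{lift} avoids this by multiplying $\psi$ by a bounded factor. Ye \emph{et al.}~\cite{Ye} use the same device to show that $\psi\,\bm\eta/|\bm\eta|$ is continuous, although their representation retains the discontinuous factor $\bm\eta/|\bm\eta|$.

\section{Signature Encoder}

\subsection{One and Two Dimensions}

Let $\Delta$ be a continuous odd function on $\mathbb R^d$ with real or complex values. The product
\begin{equation}
\prod_{i<j}\Delta(\bm r_i-\bm r_j)
\label{pair}
\end{equation}
is antisymmetric, because exchanging particles $i$ and $i+1$ negates one factor and permutes the others. If $\Delta$ vanishes only at the origin, the product satisfies Property~1. The choices $\Delta(x)=x$ and $\Delta(x,y)=x+\mathrm{i}y$ give the Vandermonde encoders of Ref.~\cite{Fu}, with $c=1$ and $c=2$ real components.

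\subsection{Arbitrary Dimension}

Fix vectors $\bm w_1,\bm w_2,\ldots\in\mathbb R^d$ whose entries are \emph{algebraically independent}, that is, satisfy no nonzero polynomial with rational coefficients. Independent Gaussian entries have this property with probability one, since there are countably many such polynomials and each vanishes on a set of measure zero.

\textbf{Lemma.} Let $a_1,\ldots,a_n$ be any real numbers, and let $p(\bm w)$ be a nonzero polynomial in $d$ variables with coefficients in the field $F=\mathbb Q(a_1,\ldots,a_n)$. Then $p(\bm w_k)\ne0$ for some $k\le n+1$.

\emph{Proof.} Suppose that $p$ vanishes at $\bm w_1,\ldots,\bm w_{n+1}$, and adjoin the entries of these vectors to $F$, one vector at a time. The transcendence degree over $\mathbb Q$ is at most $n$ at the start. Each step raises it by at most $d-1$, because the $d$ new entries satisfy the nontrivial relation $p=0$. The final field therefore has transcendence degree at most
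\begin{equation}
n+(n+1)(d-1)=(n+1)d-1,
\end{equation}
yet it contains $(n+1)d$ algebraically independent numbers, a contradiction. \hfill$\square$

This argument is borrowed from algebraic complexity theory, where such points are called a correct test sequence; see Heintz and Schnorr~\cite{HeintzSchnorr} and especially Koiran~\cite{Koiran}. It is useful here because the numbers $a_i$ may be chosen \emph{after} the vectors $\bm w_k$. Taking them to be particle coordinates treats all configurations at once.

Consider the case $\Delta(\bm r)=\bm w\cdot\bm r$ of Eq.~\eqref{pair},
\begin{equation}
V_{\bm R}(\bm w)=\prod_{i<j}\bm w\cdot(\bm r_i-\bm r_j).
\end{equation}
If $\bm R$ is not a collision, this is a product of nonzero polynomials in $\bm w$, so it is nonzero. Its coefficients lie in the field generated by the $dN$ coordinates of $\bm R$. By the Lemma,
\begin{equation}
\bm\eta(\bm R)=\big(V_{\bm R}(\bm w_1),\ldots,V_{\bm R}(\bm w_{dN+1})\big)
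\label{eta}
\end{equation}
is a signature encoder.

For a periodic system, label wavevectors by their integer coordinates in a basis of the reciprocal lattice, so that a configuration is a point $\bm K\in(\mathbb Z^d)^N$. The coefficients of $V_{\bm K}$ are then rational, and the Lemma applies with $n=0$. Hence the single function $V_{\bm K}(\bm w_1)$ is a signature encoder. This recovers the incommensurate projection of Ref.~\cite{Fu}.

\section{Parity-Graded Representation}

The symmetric features come from the same Lemma, applied to the classical generating polynomial~\cite{Weyl,Dalbec}
\begin{equation}
P_{\bm R}(\bm w)=\prod_{i=1}^N(1+\bm w\cdot\bm r_i).
\end{equation}
Its nonconstant factors are irreducible and are normalized by their constant term $1$. By unique factorization, $P_{\bm R}$ determines the nonzero $\bm r_i$ with their multiplicities, and the remaining particles are at the origin. So if $\bm R'$ is not a permutation of $\bm R$, the polynomial $P_{\bm R}-P_{\bm R'}$ is nonzero. Its coefficients lie in the field generated by the $2dN$ coordinates of $\bm R$ and $\bm R'$. By the Lemma,
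\begin{equation}
\bm\xi(\bm R)=\big(P_{\bm R}(\bm w_1),\ldots,P_{\bm R}(\bm w_{2dN+1})\big)
\label{xi}
\end{equation}
is a set embedding.

The $\binom{N+d}{d}-1$ power sums
\begin{equation}
\sum_{i} r_{i,1}^{\alpha_1}\cdots r_{i,d}^{\alpha_d},
\qquad 1\le\alpha_1+\cdots+\alpha_d\le N,
\end{equation}
form a set embedding as well. They determine $\sum_i(\bm w\cdot\bm r_i)^l$ for all $\bm w$ and all $l\le N$. Newton's identities then give the elementary symmetric functions $e_1,\ldots,e_N$ of the numbers $\bm w\cdot\bm r_i$, and hence $P_{\bm R}(\bm w)=1+e_1+\cdots+e_N$. This completes (iii).

Now let $\bm\xi$ be \emph{any} set embedding and $\bm\eta$ \emph{any} signature encoder, and write $\Phi=(\bm\xi,\bm\eta)$. By (i), the value $\psi(\bm R)$ depends only on the unordered configuration and on $\bm\eta(\bm R)$. Thus
\begin{equation}
\Phi(\bm R)=\Phi(\bm R')\ \Longrightarrow\ \psi(\bm R)=\psi(\bm R').
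\label{fiber}
\end{equation}

Treating real and imaginary parts separately, we may take $\psi$ real. Put $M=\sup|\psi|$, and for $|s|<M$ define
\begin{equation}
A_s=\Phi(\{\psi\le s\}),\qquad B_s=\Phi(\{\psi\ge s\}).
\end{equation}
These subsets of $\mathbb R^D$ are nonempty by antisymmetry and closed by compactness. For $\bm u\in\mathbb R^D$, set
\begin{equation}
f(\bm u)=\frac12\int_{-M}^{M}
\frac{\dist(\bm u,A_s)-\dist(\bm u,B_s)}
     {\dist(\bm u,A_s)+\dist(\bm u,B_s)}\,ds .
\label{f}
\end{equation}
The integrand lies in $[-1,1]$, and it is measurable because both distances are monotone in $s$.

The denominator vanishes only if $\bm u=\Phi(\bm R)=\Phi(\bm R')$ with $\psi(\bm R)\le s\le\psi(\bm R')$. By Eq.~\eqref{fiber}, this forces $s=\psi(\bm R)$. At any given $\bm u$, the integrand is therefore continuous in $\bm u$ for all but at most one $s$. By bounded convergence, $f$ is continuous on $\mathbb R^D$.

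At $\bm u=\Phi(\bm R)$, the integrand is $+1$ for $s<\psi(\bm R)$, where $\bm u\in B_s$, and $-1$ for $s>\psi(\bm R)$, where $\bm u\in A_s$. Hence
\begin{equation}
f(\Phi(\bm R))=\frac{\psi(\bm R)+M}{2}-\frac{M-\psi(\bm R)}{2}=\psi(\bm R).
\end{equation}
Exchanging two particles in this identity gives $f(\bm\xi(\bm R),-\bm\eta(\bm R))=-\psi(\bm R)$, and Eq.~\eqref{rep} follows. Conversely, for any $f$, an exchange swaps the two terms in Eq.~\eqref{rep} and so reverses its sign. This proves (ii).

Compactness served only to make $M$ finite and the sets $A_s$ and $B_s$ closed. Both facts persist for the Fourier coefficients $\tilde\psi(\bm K)$ on the infinite lattice. These coefficients are antisymmetric and bounded. If $|\bm\xi(\bm K)|\to\infty$ as $|\bm K|\to\infty$, then each bounded region contains finitely many points $\Phi(\bm K)$, so $A_s$ and $B_s$ are closed. The power sums meet this condition, because $|\bm K|^2$ is a sum of $d$ of them. So does
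\begin{equation}
\bm\xi(\bm K)=\big(P_{\bm K}(\bm w_1),\,|\bm K|^2\big),
\end{equation}
which is a set embedding by the Lemma with $n=0$. Together with the encoder $V_{\bm K}(\bm w_1)$ and the lift~\eqref{lift}, this proves (iv) and completes the proof of the Theorem.

\section{Discussion}

The main simplification lies in the feature count. The cases $n=2dN$, $n=dN$ and $n=0$ of one lemma replace the semialgebraic dimension theory, the Sard argument and the incommensurability argument. They give $D\le3dN+2$ in real space for every $d$. The lift is simpler too, since Eq.~\eqref{lift} is defined for all $\bm y$ and displays both of its symmetries, so nothing has to be extended.

Equation~\eqref{f} is a smaller gain. For a reader who takes Tietze's theorem for granted, it is about as long as the usual argument, but it performs the passage to feature space and the extension in one step. Its integrand is the familiar Urysohn function of two closed sets. Explicit extension formulas go back to Hausdorff and Bohr (see the survey~\cite{TietzeSurvey}), and we claim no priority for this one as a proof of Tietze's theorem.

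Two standard theorems, not needed above, show in what sense the representation is minimal. Suppose that $\Omega$ contains all configurations inside some ball of $\mathbb R^d$. A set embedding is injective near a collision-free configuration. By invariance of domain, no nonempty open subset of $\mathbb R^{dN}$ injects continuously into a Euclidean space of lower dimension, so $m\ge dN$. Next, place two particles at antipodal points of a small sphere and hold the others at distinct points off it. Then $\bm\eta$ gives a continuous odd map $S^{d-1}\to\mathbb R^c$ without zeros, which by the Borsuk--Ulam theorem requires $c\ge d$. Thus the order $D\sim N$ is optimal in real space, as are the values $c=1,2$ for $d=1,2$. These bounds concern exact representation. For approximation in the Sobolev norms $H^1$ and $H^2$, Carleo and Rossi~\cite{CarleoRossi} show that at most two fixed complex determinants suffice when $d\le3$.

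Randomness is not essential. The Lindemann--Weierstrass theorem states that the exponentials of algebraic numbers that are linearly independent over $\mathbb Q$ are algebraically independent. Filling the vectors $\bm w_k$ with the numbers $e^{\sqrt q}$, where $q$ runs over the primes, therefore makes Eqs.~\eqref{eta} and~\eqref{xi} deterministic.

Finally, the heavier methods give things that the Theorem does not ask for and that our argument does not supply. The Dym--Gortler theorem covers nonpolynomial features such as sorted projections, the number of Vandermonde products can be lowered to about $(d-1)N$~\cite{DLS}, and the $2dN+1$ features of Ref.~\cite{DLM}, which have no definite parity, are bi-Lipschitz. Our features are polynomials of high degree, and we make no claim about their numerical conditioning. Equations~\eqref{lift} and~\eqref{f} apply unchanged to any better conditioned maps with Properties~1 and~2.

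\end{document}
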